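# RAPID MIXING OF THE ISING FERROMAGNET WITH PERIODIC FIELDS AND FROZEN SITES IS UNDECIDABLE BELOW THE CRITICAL TEMPERATURE IN DIMENSION $d\ge3$

Claude

*Autonomous unpublished manuscript*

We study the Metropolis algorithm and the Gibbs sampler for the nearest-neighbour Ising ferromagnet on $\mathbb Z^d$, $d\ge 3$, with all couplings equal to 1. The external field is periodic and may take the value $+\infty$, which freezes a spin. For every temperature below the critical temperature $T_c$ we find a finite set of field values for which the following problem is undecidable: given a periodic arrangement of these values, is the spectral gap, multiplied by the number of sites, bounded below uniformly in the volume and the boundary condition? Uniqueness of the Gibbs measure is undecidable too. Above $T_c$ both properties hold for every periodic field, by an inequality of Ding, Song and Sun. The critical temperature is therefore also the threshold of decidability.

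*Key words and phrases.* Gibbs sampler, Ising model, Metropolis algorithm, spectral gap, undecidability.

## 1. Introduction.

The Ising ferromagnet in a site-dependent field is the basic target of the Metropolis algorithm and of the Gibbs sampler. In binary image restoration [Geman and Geman (1984)] it is the posterior distribution: the couplings are fixed by the prior, the field records the data, and a pixel known with certainty has an infinite field. One would like to read off from the data how fast the algorithms converge.

Ingrassia (1994) bounded the spectral gaps of both algorithms by geometric quantities of the energy landscape, and showed that they have the same order at low temperature. He pointed out that these quantities are hard to evaluate, and gave calculable substitutes. On a lattice the substitutes deteriorate exponentially with the number $|S|$ of sites, even when the true gap has the optimal order $1/|S|$. This leaves the question of whether some calculable criterion recognizes all the cases of optimal order.

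We show that none does, already for periodic data in dimension $d\ge3$. Fix any $T<T_c$. Theorem 5.2 gives a finite set of field values, one of them $+\infty$, and converts each Turing machine into a periodic field with these values. If the machine halts, the gap is at least of order $1/|S|$ in all cubes made of whole periods, under all boundary conditions, and the Gibbs measure is unique. If it does not halt, there are several Gibbs measures, and for some boundary condition the gap is exponentially small in the side of the cube. The range of temperatures is sharp. By Ding, Song and Sun (2023), the first alternative holds for every periodic field when $T>T_c$, and uniqueness still holds at $T_c$.

The closest undecidability results concern ground states of periodic Ising models with freely chosen couplings [Gu, Weedbrook, Perales and Nielsen (2009)], gaps of quantum Hamiltonians [Cubitt, Pérez-García and Wolf (2015)], zero-temperature limits of Gibbs measures [Gayral, Sablik and Taati (2023)] and mixing of open quantum systems [Dünnweber, Cirac, Styliaris and Trivedi (2026); arXiv:2612.12401]. In all of these the interaction is designed for the purpose. Here the interaction is the standard ferromagnetic one, and the temperature may be arbitrarily close to $T_c$.

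Two difficulties follow. Thermal noise violates any constraint imposed by an energy penalty, and a ferromagnet can only favour agreement. We meet the first by imposing constraints through exact cancellations, caused by a local symmetry. We meet the second by choosing a symmetric weight that lies in the *interior* of the set of weights which pieces of the Ising lattice can produce. Small perturbations of either sign are then available exactly.

Several ingredients have precedents. Tilings were encoded in tensor networks by Scarpa et al. (2020). The representation of implications by ferromagnets with fields is used by Goldberg and Jerrum (2007) and Bulatov et al. (2013). The use of the phase of a large subsystem as a single spin, in order to reach a sharp threshold, follows Sly (2010).

Section 2 fixes notation and quotes the results we need. Section 3 defines an auxiliary two-dimensional model, and Section 4 proves the dichotomy for it. Section 5 realizes this model inside the Ising ferromagnet and proves the main theorem. Section 6 discusses consequences and limitations.

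## 2. Notation and known results.

Fix $d\ge3$ and $T>0$, and put $\beta=1/T$. Let $T_c$ be the critical temperature of the zero-field Ising model on $\mathbb Z^d$. The letters $c,C$ denote positive constants which do not depend on the volume or on the boundary condition.

A *periodic field* is a map $h:\mathbb Z^d\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, with a period $\ell$ in each coordinate. It is presented by its values on $\{0,\dots,\ell-1\}^d$. The translates of this cube by $\ell\mathbb Z^d$ are the *cells*. A site with $h_s=+\infty$ is *frozen*, and its spin is $+1$.

Let $S_n$ be the set of unfrozen sites of $\{0,\dots,n\ell-1\}^d$. Given values $\tau$ of the other unfrozen spins, the Gibbs distribution on $\{\pm1\}^{S_n}$ is proportional to $e^{-H/T}$, where

$$H(x)=-\sum_{\{s,t\}}x_sx_t-\sum_{s\in S_n}h_sx_s$$

and the first sum is over the nearest-neighbour pairs which meet $S_n$.

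Both algorithms choose a site of $S_n$ uniformly. If reversing its spin multiplies the probability by $r$, the Metropolis algorithm reverses it with probability $\min(1,r)$, and the Gibbs sampler with probability $r/(1+r)$. Let $\lambda_2$ be the second largest eigenvalue of the transition matrix, and set

$$g_n(h)=\min_\tau\,|S_n|\,(1-\lambda_2).\tag{1}$$

We call $h$ *rapid* if $\inf_n g_n(h)>0$. The two Dirichlet forms differ by a factor of at most 2, so this notion is the same for both algorithms. The smallest eigenvalue is treated in Section 6.

If the unfrozen spins of a cell are regarded as one variable, we obtain a translation-invariant nearest-neighbour system with finitely many states and positive weights. For such a system on $\mathbb Z^D$, with finite-volume distributions $\pi_V^\tau$, consider the bound

$$\|\pi_V^\tau-\pi_V^{\tau'}\|_U\le C|U|e^{-c\,\operatorname{dist}(U,B)},\qquad U\subset V,\tag{2}$$

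on the total variation distance between the marginals on $U$. *Weak mixing* means (2) for all finite $V$ and all $\tau,\tau'$, with $B=V^c$. *Strong mixing on cubes* means (2) for all cubes $V$, whenever $\tau,\tau'$ differ only at one point $B$.

PROPOSITION 2.1 [Martinelli, Olivieri and Schonmann (1994); see also Spinka (2020)]. *For $D=2$, weak mixing implies strong mixing on cubes.*

PROPOSITION 2.2. *Strong mixing on cubes implies that the normalized gap in* (1) *is bounded below, uniformly over cubes and boundary conditions.*

This is standard [see Dyer, Sinclair, Vigoda and Weitz (2004)]. The Appendix gives a proof that uses only cubes.

PROPOSITION 2.3. *If $T>T_c$, every periodic field is rapid. If $T\ge T_c$, every periodic field has a unique Gibbs measure.*

PROOF. Ding, Song and Sun (2023) prove that, in a finite Ising ferromagnet with arbitrary fields, the difference between the means of a spin under plus and minus conditions on a set of sites is at most its value in zero field.

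The influence of a spin $x_t$ on $x_s$ is therefore at most twice their zero-field correlation. For $T>T_c$ this decays exponentially [Aizenman, Barsky and Fernández (1987)]. The monotone coupling gives strong mixing on cubes, and Proposition 2.2 applies.

The influence of the whole boundary of a growing box is, in the limit, at most twice the spontaneous magnetization. This vanishes for $T\ge T_c$ [Aizenman, Duminil-Copin and Sidoravicius (2015)]. □

The hypothesis $T<T_c$ will enter only through the next result.

PROPOSITION 2.4 [Bodineau (2005); see also Severo (2024)]. *Let $d\geq3$ and $T<T_c$. There are $L$ and $c_0>0$ such that the zero-field Ising model with free boundary on*

$$P_N=\{-N,\dots,N\}^2\times\{-L,\dots,L\}^{d-2}$$

*satisfies $\langle x_0x_s\rangle\ge c_0$ for all $N$ and all $s\in P_N$.*

A *Wang tile* is a unit square with coloured sides. In a tiling, adjacent sides have equal colours. The *blank tile* has a distinguished blank colour on all four sides.

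PROPOSITION 2.5 [Kari (1994)]. *From a Turing machine one can compute a finite set of Wang tiles, containing the blank tile, with the following property. The machine halts on the empty input if and only if some tiling of the plane has a finite, nonzero number of nonblank tiles.*

## 3. Preliminary results: A choice of rules and weights.

The auxiliary model lives on a copy of $\mathbb Z^2$, whose vertices and edges we call *nodes* and *links*.

### 3.1. *Rules.*

A *rule* is a family of subsets of the four links at a node which contains the empty set. There are $2^{15}$ rules. A *pattern* is a periodic assignment $u\mapsto R_u$ of rules to nodes.

A *solution* is a finite set $\omega$ of links such that, at every node $u$, the links of $\omega$ form a member of $R_u$. Let $V(\omega)$ be the set of nodes touched by $\omega$. The empty set is a solution. So are the connected components of a solution, and so is a union of solutions with disjoint node sets.

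PROPOSITION 3.1. *From a Turing machine one can compute a pattern which has a nonempty solution if and only if the machine halts.*

PROOF. Take the tiles of Proposition 2.5 and encode the colours by binary words of equal length, the blank colour by the zero word. Consider the Boolean function of four words which equals 1 when they do not form a tile. It vanishes at zero, so it is a polynomial over $\mathbb F_2$ without constant term. Hence it is computed by a circuit of AND and XOR gates.

Draw this circuit in a large square of nodes. Wires run along links, and a wire has value 1 when its link belongs to $\omega$. The four input words enter through matching positions on the four sides. Require the output and all unused links to have value 0.

Each gate, branching, crossing or piece of wire is a condition at one node, and this condition holds when all values are 0. It is therefore a rule. Repeat the square periodically. The words on the sides determine all the wires, and a square with four zero words contains only zeros. Thus the nonempty solutions correspond to the tilings in Proposition 2.5. □

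### 3.2. *Weights.*

Put $p=10^{-40}$. Let $\kappa\in(0,1)$ be given; its value will come from the lattice in Section 5. Choose an even integer $k\ge4$ such that

$$(1-\kappa^2/4)^k<p.\tag{3}$$

Each link $e$ carries $k$ spins $\xi_e=(\xi_{e,1},\dots,\xi_{e,k})$, called *terminals*. We write $M_e=\sum_j\xi_{e,j}$, and $\mathbf 1$ for a vector of plus spins. The $4k$ terminals around a node are indexed by a set $I$.

For $y\in\{\pm1\}^I$ let

$$G(y)=\prod_{\emptyset\ne A\subset I}\bigl(1+\delta\,1\{y\text{ is constant on }A\}\bigr),$$

where $\delta>0$ is rational and so small that $1\le G\le1+p$. The *base weight* of a node is

$$W_0(\xi)=\sum_{\sigma=\pm1}\ \sum_{y\in\{\pm1\}^I}G(y)\prod_{j\in I}\bigl(1+\tfrac12\sigma y_j\bigr)(1+\kappa y_j\xi_j).\tag{4}$$

It is invariant under permutations of $I$ and under reversal of all spins. The factor $G$ provides the room needed in Theorem 5.1.

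Define $\chi$ on $\{\pm1\}^k$ to be $1$ at $(-,+,+,\dots,+)$, to be $-1$ at $(+,-,+,\dots,+)$, and to be $0$ elsewhere. A node with rule $R$ receives the weight

$$W_R(\xi)=W_0(\xi)+\varepsilon\sum_{\emptyset\ne r\in R}\ \prod_{e\in r}\chi(\xi_e)\prod_{e\notin r}1\{\xi_e=\mathbf 1\},\tag{5}$$

where $e$ runs over the four links of the node. For a finite set $\omega$ of links put

$$w(\omega)=2^{|\omega|}\bigl(\varepsilon/W_0(\mathbf 1)\bigr)^{|V(\omega)|}.$$

We take $\varepsilon>0$ so small that every $W_R$ is positive and

$$\sum_{\gamma:\,u\in V(\gamma)}w(\gamma)\,p^{-|V(\gamma)|}\le1,\tag{6}$$

where $\gamma$ runs over all finite connected sets of links. This is possible because $|\gamma|\le2|V(\gamma)|$ and the number of such sets grows at most exponentially with $|V(\gamma)|$. None of $k,\delta,\varepsilon$ depends on the pattern.

Let $\Lambda$ be a square of nodes. A link is *interior* if both its ends are in $\Lambda$, and is a *boundary link* if exactly one is. The *auxiliary model* is the distribution of the terminals on these links proportional to

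$$\prod_{u\in\Lambda}W_{R_u}\prod_{e\text{ boundary}}B_e(\xi_e).$$

Here the $B_e\ge0$ are boundary weights. The *plus* and *minus* conditions are $B_e=1\{\xi_e=\pm\mathbf 1\}$, and the corresponding expectations are denoted by $E^\pm$.

The *base model* has $W_0$ at every node. By (4) we regard it as a distribution of all the spins $(\sigma,y,\xi)$, with one $\sigma_u$ and one vector $y_u$ at each node.

A function of the terminals is *symmetric* if it is unchanged when $\xi_{e,1}$ and $\xi_{e,2}$ are exchanged on any one link. Boundary weights will always be symmetric.

### 3.3. *The cancellation.*

Let $\mathcal S(\xi)$ be the set of solutions $\omega$, made of interior links, such that $\xi_e=\mathbf 1$ on every link meeting $V(\omega)$. Put

$$Z(\xi)=\sum_{\omega\in\mathcal S(\xi)}w(\omega).$$

The *extended model* is the distribution of $(\sigma,y,\xi,\omega)$ proportional to the weight in the base model times $w(\omega)1\{\omega\in\mathcal S(\xi)\}$. Let $\xi^\omega$ be $\xi$ with the first terminal reversed on each link of $\omega$.

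PROPOSITION 3.2. *If $f$ is symmetric, its mean in the auxiliary model equals the mean of $f(\xi^\omega)$ in the extended model. In particular, if the pattern has no nonempty solution, symmetric functions have the same mean in the auxiliary and base models.*

PROOF. Expand the product of the weights (5), multiply by $f$ and by the boundary weights, and sum over $\xi$. The exchange on a link $e$ reverses the sign of $\chi(\xi_e)$ and preserves every other factor. A term in which some link carries exactly one factor $\chi$ therefore sums to zero.

In a remaining term, the links which carry $\chi^2$ are interior and form a solution $\omega$. The nodes of $V(\omega)$ contribute $\varepsilon$ each, and the other nodes contribute $W_0$. Links which meet $V(\omega)$ but are not in $\omega$ are fixed to $\mathbf 1$. Each link of $\omega$ has two possible values, which $f$ does not distinguish. Replace these by $\mathbf 1$, and multiply and divide by $W_0(\mathbf 1)$ at each node of $V(\omega)$. This gives the sum for the extended model. The case $f=1$ identifies the normalizing constants. □

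PROPOSITION 3.3. *In the extended model, conditionally on all spins, every set $X$ of nodes satisfies*

$$\Pr\{X\subset V(\omega)\}\le(2p)^{|X|},\qquad\Pr\{X\cap V(\omega)=\emptyset\}\ge2^{-|X|}.$$

PROOF. Split $\omega$ into the union $\omega'$ of its components which meet $X$, and the remainder. The remainder belongs to $\mathcal S(\xi)$ and avoids $X$, and $w$ is multiplicative over components. By (6),

$$\sum_{\omega'}w(\omega')p^{-|V(\omega')|}\le\prod_{u\in X}\Bigl(1+\sum_{\gamma:\,u\in V(\gamma)}w(\gamma)p^{-|V(\gamma)|}\Bigr)\le2^{|X|}.$$

Hence $Z$ is at most $2^{|X|}$ times the weight of the solutions avoiding $X$, which is the second bound. The first follows because $X\subset V(\omega)$ implies $|V(\omega')|\ge|X|$. □

### 3.4. *Random clusters.*

Up to a constant, each factor of the base model has the form $1+\theta_a1\{\text{the spins are constant on }a\}$ for a set $a$ of spins, which we call a *bond*. A pair factor $1+tzz'$ has $\theta_a=2t/(1-t)$. In Section 4.2 we shall add bonds containing an extra spin, the *ghost*, whose value is $+1$.

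Expand the product as in Edwards and Sokal (1988), and call a bond *open* when its second term is chosen. Under the plus condition the open bonds have the law $\Phi$ proportional to

$$2^{K}\prod_{a\text{ open}}\theta_a,$$

where $K$ counts the clusters containing neither the ghost nor a boundary terminal. These clusters receive independent uniform signs. Under the minus condition the law of the open bonds is $\Phi$ conditioned on the event $\mathcal N$ that the ghost is not joined to the boundary.

Under $\Phi$, whatever the states of the other bonds,

$$\theta_a2^{1-|a|}\le\text{the odds that }a\text{ is open}\le\theta_a.\tag{7}$$

In particular, a pair bond with factor $1+tzz'$ is open with conditional probability at least $t$.

A link $uu'$ provides $k$ paths $\sigma_u,y,\xi,y',\sigma_{u'}$, which have no bond in common. Call the link *broken* if none of them is open. By (3) and (7), the broken links are dominated under $\Phi$ by independent percolation of density $p$. This remains true after conditioning on other bonds.

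## 4. Results relating to the auxiliary model.

### 4.1. *Patterns without a nonempty solution.*

Let $\tau_0\in\{\pm1\}^k$ be plus on its first half and minus on its second half. Call the boundary weights *balanced* if each of them is either $1\{\xi_e=\tau_0\}$ or $\exp(\beta\,\tau_0\cdot\xi_e)$. These weights are symmetric because $k\ge4$. Part (b) below adapts the usual contour argument for slow mixing [cf. Thomas (1989)].

THEOREM 4.1. *Suppose that the pattern has no nonempty solution.*

(a) *For every square $\Lambda$ and every interior link $e$, we have $E^+M_e=-E^-M_e\ge c$.*

(b) *Let $\Lambda$ have sufficiently large side $n$ and balanced boundary weights. There is a function $f$ of the terminals such that, in the auxiliary model,*

$$\operatorname{Var}f\ge\tfrac12,\qquad E\bigl(f(\xi')-f(\xi)\bigr)^2\le Ce^{-cn},$$

*where $\xi'$ is $\xi$ with any one specified terminal reversed.*

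PROOF. (a) By Proposition 3.2 we may work in the base model, which is invariant under reversal of all spins. There the mean of a terminal under the plus condition is its probability of being joined to the boundary. The pair bonds dominate an independent percolation in which each link is unbroken with probability at least $1-p$. This percolation is supercritical, so the probability is bounded below.

(b) We first work in the base model. For $U\subset\Lambda$, let $\partial U$ be the set of interior links with exactly one end in $U$. We claim that

$$\Pr\{\sigma_u\ne\sigma_{u'}\text{ for all }uu'\in\partial U\}\le(4p)^{|\partial U|}.\tag{8}$$

Delete the factors $G$ at the ends of these links. This changes probabilities by a factor of at most $4^{|\partial U|}$. Summing out the spins $y,\xi,y'$ along a link of $\partial U$ now leaves a constant times $(1+\kappa^2\sigma_u\sigma_{u'}/4)^k$.

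Next reverse all remaining spins belonging to $U$. On each boundary link at $U$, also exchange the two halves of the coordinates, both in $\xi$ and in the adjacent $y$. This map is injective and preserves the boundary weights and all factors outside $\partial U$. On the event in (8) it multiplies the weight by at least $p^{-|\partial U|}$, by (3). This proves (8). The case $U=\Lambda$ of the same map shows that $\sigma$ and $-\sigma$ have the same law.

A *contour* is a connected component of the set of dual edges of the interior links on which $\sigma$ disagrees. Every contour is dual to some $\partial U$. There are at most $Cn^2\,20^m$ possible contours with $m$ edges. By (8), the event $\mathcal B$ that some contour has at least $n/10$ edges has probability at most $Ce^{-cn}$.

Put $\varphi(\sigma)=\pm1$ if a connected set of nodes of sign $\pm$ touches all four sides of $\Lambda$, and $\varphi(\sigma)=0$ if there is no such set. The two signs cannot both occur, and $\varphi$ is odd.

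Outside $\mathcal B$, the value of $\varphi$ is nonzero and cannot be altered by changing $\sigma$ at two given nodes. Indeed, retain the links on which $\sigma$ agrees and which do not touch these nodes. If the retained links failed to cross $\Lambda$ in one of the two directions, there would be a dual crossing, all but at most eight of whose edges belong to contours. For large $n$ this implies $\mathcal B$. So both crossings exist. They meet, and they determine $\varphi$.

Define $f(\xi)=E[\varphi(\sigma)\mid\xi]$ and $b(\xi)=\Pr\{\mathcal B\mid\xi\}$. Given $\xi$, the spins $\sigma_u$ are independent, and the law of each is a symmetric function of the adjacent terminals. Reversing one terminal changes at most two of these laws, so

$$|f(\xi')-f(\xi)|\le2b(\xi).$$

The Efron–Stein inequality gives $\operatorname{Var}(\varphi\mid\xi)\le2n^2b(\xi)$. Hence $Ef=0$ and

$$Ef^2\ge1-(1+2n^2)\Pr(\mathcal B).$$

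Finally, $f$, $f^2$ and $b$ are symmetric. By Proposition 3.2 they have the same means in the auxiliary model. □

### 4.2. *Patterns with a nonempty solution.*

Fix a nonempty connected solution $\gamma$. Constants may now depend on $\gamma$ and on the pattern.

Partition the nodes into equal square *blocks*, whose side is a multiple of the period. Take the blocks so large that block $i$ contains a translate $\gamma_i$ of $\gamma$ by a period vector, together with all links meeting $V(\gamma_i)$. Let $A_i$ be the set of terminals on these links. The sets $A_i$ are disjoint.

Let $Q_j$ be the square of $(2j+1)^2$ blocks centred at a given block, and take $\Lambda=Q_{2r}$ with $r$ even. Put $\eta=w(\gamma)2^{-|V(\gamma)|}$. Let $\nu^\pm$ be the base model with the plus or minus condition, multiplied by

$$\Pi(\xi)=\prod_i\bigl(1+\eta\,1\{\xi=+1\text{ on }A_i\}\bigr)$$

and normalized. Each new factor is a bond consisting of $A_i$ and the ghost.

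PROPOSITION 4.1. *Under either the plus or the minus condition, the spins of the extended model stochastically dominate $\nu^-$.*

PROOF. Their density with respect to $\nu^\pm$ is proportional to $Z/\Pi$. We show that this ratio is increasing.

The function $Z$ is increasing. Suppose that raising one terminal changes $\Pi$. Then it makes exactly one set $A_i$ all plus, and $\Pi$ is multiplied by $1+\eta$. Every previously allowed $\omega$ which avoids $V(\gamma_i)$ gives a newly allowed solution $\omega\cup\gamma_i$. By Proposition 3.3, $Z$ is multiplied by at least $1+w(\gamma)2^{-|V(\gamma)|}=1+\eta$.

The indicators that a set of spins is all plus, or all minus, are supermodular. Hence $\nu^\pm$ satisfy the FKG lattice condition, and $\nu^+$ dominates $\nu^-$. The FKG inequality completes the proof. □

The next proposition says that the ghost bonds, however weak, overcome the minus boundary. For the Ising model in a uniform field, results of this type are due to Schonmann and Shlosman (1995), Crawford and De Roeck (2016) and Ott (2020). We give a direct proof for our setting.

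PROPOSITION 4.2. *In the joint distribution of the spins and bonds of $\nu^-$ there is an event $\mathcal G$, of probability at least $1-Ce^{-cr}$, with the following properties.*

(a) *For every set $X$ of links inside $Q_r$, the probability that $\mathcal G$ occurs and all links of $X$ are broken is at most $p^{|X|}$.*

(b) *On $\mathcal G$, we have $\sigma=+1$ along every path of unbroken links inside $Q_r$ which visits at least $r/2$ blocks.*

PROOF. Every bond belongs to one block. Apart from the ghost, two blocks share only the terminals between them. If all bonds of a block are open, all its spins are joined to the ghost. By (7), this has $\Phi$-probability at least $c_1>0$, whatever happens in the other blocks.

Explore the cluster of the boundary as follows. A spin is *reached* if it is a boundary terminal, or is joined to one by revealed open bonds. While some unrevealed block contains a reached spin, reveal all bonds of one such block. On $\mathcal N$ the ghost is never reached. Let $N_j$ be the number of blocks of $Q_j$ eventually revealed. This number does not depend on the order of exploration.

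Fix $j<2r$, and first explore as far as possible using only blocks outside $Q_j$. Let $\mathcal F$ be the resulting history, assumed compatible with $\mathcal N$. Let $B$ be the set of reached spins belonging to blocks of $Q_j$. Each of them also belongs to a revealed block of $Q_{j+1}\setminus Q_j$, so

$$|B|\le C(N_{j+1}-N_j).\tag{9}$$

If $B$ is empty, then $N_j=0$. Otherwise, closing all unrevealed bonds which meet $B$ guarantees $\mathcal N$. By (7),

$$\Phi(\mathcal N\mid\mathcal F)\ge e^{-C|B|}.$$

On the other hand, each block revealed later is entirely open with conditional probability at least $c_1$, and then $\mathcal N$ fails. Thus

$$\Phi(\mathcal N,\ N_j\ge t\mid\mathcal F)\le(1-c_1)^t.$$

It follows that $\Phi(N_j\ge t\mid\mathcal F,\mathcal N)\le\min(1,e^{C|B|-ct})$. Summing over $t$ bounds the conditional mean of $N_j$ by $C|B|$. By (9), expectations under $\Phi(\cdot\mid\mathcal N)$ satisfy

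$$EN_j\le C(EN_{j+1}-EN_j),\qquad\text{that is,}\qquad EN_j\le\frac{C}{C+1}\,EN_{j+1}.$$

Since $N_{2r}\le(4r+1)^2$, we obtain $EN_r\le Ce^{-cr}$.

Now condition on a completed exploration with $N_r=0$. The event $\mathcal N$ is already decided. The unrevealed bonds, which include all bonds of $Q_r$, therefore obey (7). This proves (a) for any $\mathcal G\subset\{N_r=0\}$.

For a node $u\in Q_r$, explore the cluster of $\sigma_u$ block by block in the same way. The probability that it visits $r/2$ blocks of $Q_r$ without containing the ghost is at most $(1-c_1)^{r/2}$. Let $\mathcal G$ be the event that $N_r=0$ and that this happens for no $u$. A union bound gives the required probability. Property (b) holds because the cluster of the ghost has sign plus. □

THEOREM 4.2. *Suppose that the pattern has a nonempty solution. For $\Lambda=Q_{2r}$ and every link $e$ meeting $Q_0$,*

$$|E^+M_e-E^-M_e|\le Ce^{-cr}.$$

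PROOF. We may assume $r$ large. In the extended model, *mark* each node $u$ with probability $1-1/G(y_u)\le p$, independently given the spins and $\omega$. In the joint weight, $G$ is then replaced by $1$ at unmarked nodes and by $G-1$ at marked nodes. Call a node *clean* if it is unmarked and is not in $V(\omega)$.

Take two independent samples of this model, one with the plus and one with the minus condition. Call them the *upper* samples. By Proposition 4.1, couple each with its own *lower* sample of $\nu^-$, whose spins lie below. We do this so that the two pairs are independent, and we equip each lower sample with its bonds.

Call a link inside $Q_r$ *defective* if it is broken in a lower sample, or has an end which is not clean in an upper sample. There are ten possible reasons for a link to be defective. They are of six kinds: in either pair, a broken link, a marked end, or an end in $V(\omega)$. If all links of a set $X$ are defective, one kind accounts for at least $|X|/6$ links, and so for at least $|X|/24$ distinct links or nodes. By Propositions 3.3 and 4.2(a),

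$$\Pr\{\text{both events }\mathcal G\text{ occur and all links of }X\text{ are defective}\}\le10^{|X|}(2p)^{|X|/24}\le4^{-|X|}.$$

There are at most $4\cdot3^{m-1}$ self-avoiding dual paths of length $m$ from a given point. Hence, with probability at least $1-Ce^{-cr}$, both events $\mathcal G$ occur and a circuit of nondefective links in $Q_r$ surrounds $Q_{r/2}$.

Call a node *good* if, in both upper samples, it is clean and has $\sigma=+1$. By Proposition 4.2(b) and the domination, every node of this circuit is good.

We finish with the exchange argument of van den Berg (1993), applied to the two upper samples. Let $\mathcal C$ be the set of nodes which can be reached from an end of $e$ by a path containing no good node. It is empty if both ends are good. If the circuit exists, no boundary link meets $\mathcal C$.

Whenever no boundary link meets $\mathcal C$, exchange the following variables between the two samples:

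1. all variables of the nodes of $\mathcal C$;
2. on $e$ and on each link meeting $\mathcal C$, the terminals, the adjacent spins $y$ at both ends, and the membership in $\omega$.

The only nodes whose variables are partly exchanged are good. At a good node the weight is a product over its four links, with the same factors in both samples. The exchange therefore preserves the product of the two weights. It also preserves $\mathcal C$, so it is an involution. Since it interchanges the two values of $M_e(\xi^\omega)$, their means differ by at most $2k\,Ce^{-cr}$. Proposition 3.2 completes the proof. □

## 5. Results relating to the Ising model.

In this section $d\ge3$ and $T<T_c$.

A *gadget* is a finite set of sites of $\{-N,\dots,N\}^2\times\mathbb Z^{d-2}$ with finite fields, together with $4k$ terminal sites. There are $k$ terminals just outside each of the four lateral faces. Each terminal has zero field and exactly one neighbour in the gadget. All nearest-neighbour couplings are 1.

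The *weight* of a gadget is its partition function as a function of the terminal spins. For a positive function $W$ on $\{\pm1\}^I$, let $[W]$ denote $W$ divided by its sum.

### 5.1. *A plate acts as one spin.*

We call the set $P_N$ of Proposition 2.4 a *plate*. Its *rim sites* are $(\pm N,0,0,\dots,0)$ and $(0,\pm N,0,\dots,0)$.

The free random-cluster measure of the infinite slab $P_\infty$ is invariant and mixing under the horizontal translations $\mathbb Z^2$, and it has at most one infinite cluster. These are the standard properties of the free measure [Grimmett (2006), Chapter 4; Burton and Keane (1989)], whose proofs are the same on a slab. By Proposition 2.4 the infinite cluster exists.

Give the infinite cluster the sign $\pm$ and the finite clusters independent uniform signs. The resulting spin measures $\mu^\pm$ are mixing, and $\mu^+(x_s)>0$ for every site $s$. The zero-field free measures on $P_N$ converge to $\frac12(\mu^++\mu^-)$. Under this limit the *phase* $Y\in\{\pm1\}$ is a function of the configuration, namely the sign of its spatial average. Put $m_0=\mu^+(x_0)$.

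Pass to a subsequence of $N$ along which the joint law of the configuration and the four rim spins converges. Let $\zeta$ be one of the rim spins in the limit. For a local function $F$, let $F^z$ be its translate by $z\in\mathbb Z^2$. Since $\mu^\pm$ are mixing, every bounded random variable $\Theta$ satisfies

$$\lim_{|z|\to\infty}E[\Theta F^z]=E[\Theta\,\mu^Y(F)].\tag{10}$$

To see this when $\Theta$ involves the rim spins, replace it by its conditional expectation given the configuration.

Proposition 2.4 and Griffiths' inequality give $E[\zeta x_s]\ge c_0^2$ for every $s$. By (10), the number $m_1=E[\zeta Y]$ is at least $c_0^2/m_0>0$. It is the same for the four rim spins, and reversal symmetry gives $E[\zeta\mid Y]=m_1Y$. We now fix

$$\kappa=m_1\tanh\beta.$$

This number depends only on $d$ and $T$. With it we choose $k$ and $\delta$ as in Section 3.2.

Stack finitely many plates in the third coordinate, with one empty layer between consecutive plates. Index them by a set $\mathcal V\supset I$. For $j\in I$, attach terminal $j$ to the rim site of plate $j$ on the appropriate side. We use two local modifications of the stack.

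A *field site* is a site in the middle plane of a plate $v$ which receives a field $a$. Up to a constant, this multiplies the Gibbs weight by $F=1+\tanh(\beta a)x_s$. Writing $\mu^Y=\bigotimes_v\mu^{Y_v}$, we have

$$\mu^Y(F)=1+m_0\tanh(\beta a)\,Y_v.\tag{11}$$

A *bridge* between plates $v$ and $v'$ is a straight vertical path from a top site $s$ of the lower plate to a bottom site $s'$ of the upper plate. In each intermediate plate we remove the sites which are adjacent to the path but not on it.

Summing out the inner spins of the path gives a constant times $1+(\tanh\beta)^qx_sx_{s'}$, where $q$ is its length. In each intermediate plate we must also cancel finitely many couplings. This is a positive local factor which is even in the spins of that plate, so its mean does not depend on the phase. A bridge is thus a local factor $F$ with

$$\mu^Y(F)=\text{const}\cdot\exp(J_{vv'}Y_vY_{v'}),\qquad J_{vv'}>0.\tag{12}$$

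PROPOSITION 5.1. *Let each $K_{vv'}$ be a nonnegative integer multiple of $J_{vv'}$, and let $b=(b_v)_{v\in\mathcal V}$ range over a compact set. Put*

$$\widehat W_b(\xi)=\sum_{Y\in\{\pm1\}^{\mathcal V}}\exp\Bigl(\sum_{\{v,v'\}}K_{vv'}Y_vY_{v'}+\sum_vb_vY_v\Bigr)\prod_{j\in I}(1+\kappa Y_j\xi_j).$$

*For any prescribed error there is a gadget, with a fixed set of sites and with fields depending continuously on $b$, whose normalized weight is within that error of $[\widehat W_b]$ for all $b$.*

PROOF. Use $K_{vv'}/J_{vv'}$ bridges between $v$ and $v'$. Choose an integer $q$ with $|\tanh(b_v/q)|<m_0$ throughout the compact set. On plate $v$ use $q$ field sites, with the field $a$ given by $m_0\tanh(\beta a)=\tanh(b_v/q)$.

Let $F_1,\dots,F_m$ be the corresponding local factors, placed at well separated horizontal positions $z_1,\dots,z_m$. The weight of the gadget is proportional to

$$E_N\Bigl[\prod_{j\in I}(1+\tanh\beta\;\zeta_j\xi_j)\prod_{i=1}^mF_i^{z_i}\Bigr].$$

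Here $E_N$ refers to independent zero-field plates, and $\zeta_j$ is the rim spin adjacent to terminal $j$.

Let $N\to\infty$ along the subsequence, and then let $z_m,\dots,z_1$ tend to infinity one after another. A finite product of mixing measures is mixing, so (10) holds for the stack. The iterated limit is

$$2^{-|\mathcal V|}\sum_Y\prod_{j\in I}(1+\kappa Y_j\xi_j)\prod_{i=1}^m\mu^Y(F_i).$$

By (11) and (12) this is proportional to $\widehat W_b$. All these expressions are multilinear in the numbers $\tanh(\beta a)$ attached to the field sites, and their finitely many coefficients converge. The convergence is therefore uniform in $b$, and suitable finite values of $z_1,\dots,z_m,N$ give the gadget. □

### 5.2. *Exact realization.*

An approximation of the weights (5) would destroy the cancellation in Proposition 3.2. The next result removes the error.

THEOREM 5.1. *There is a fixed set of sites and terminals, and a neighbourhood of $[W_0]$ among the probability vectors on $\{\pm1\}^I$, such that every vector in this neighbourhood is exactly the normalized weight of a gadget on these sites.*

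PROOF. For positive numbers $c=(c_A)_{\emptyset\ne A\subset I}$, define $W^c$ by (4) with $G$ replaced by

$$G_c(y)=\prod_A\bigl(1+c_A1\{y=+1\text{ on }A\}\bigr)\bigl(1+\delta\,1\{y=-1\text{ on }A\}\bigr).$$

When all $c_A$ equal $\delta$, we recover $W_0$.

The constant function and the indicators $1\{y=+1\text{ on }A\}$ form a basis of the functions of $y$. The numbers $\log(1+c_A)$ are therefore affine coordinates for $\log G_c$ modulo constants. Moreover, $W^c$ is obtained from $G_c$ by an invertible linear map: multiply by a positive function, and then apply the kernel $\prod_j(1+\kappa y_j\xi_j)$. Hence $c\mapsto[W^c]$ has a continuous inverse on a closed ball $\mathcal D$ of probability vectors, with centre $[W_0]$ and some radius $\alpha>0$.

We next write $W^c$ in the form required by Proposition 5.1. Note that

$$1+\tfrac12\sigma y_j=\tfrac12\bigl(1+2\cdot1\{\sigma=y_j=1\}\bigr)\bigl(1+2\cdot1\{\sigma=y_j=-1\}\bigr).$$

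Thus every factor not involving $\xi$ has the form $1+\theta1\{\text{all spins of a set are plus}\}$, or the same form with minus.

A factor of the first kind is obtained by summing over a new spin, which has weight $\theta$ when plus and weight 1 when minus, and which is constrained to be at most each spin of the set. For the second kind, reverse the signs and the inequalities. Let $\mathcal V$ index the spins $y_j$, the spin $\sigma$ and the new spins.

Replace each constraint $Y_v\le Y_{v'}$ by the factor

$$\exp\{-K_{vv'}(1+Y_v)(1-Y_{v'})\},$$

where $K_{vv'}$ is a large multiple of $J_{vv'}$. This factor consists of a ferromagnetic coupling $K_{vv'}$ and two fields. As the couplings grow, the normalized weight converges to $[W^c]$ uniformly on $\mathcal D$.

Fix large couplings and apply Proposition 5.1. We obtain a fixed set of sites and a continuous map $\Psi$ on $\mathcal D$ such that each $\Psi(W)$ is the normalized weight of a gadget on these sites, and

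$$\|\Psi(W)-W\|\le\alpha/2.$$

Let $W^*$ be within $\alpha/2$ of $[W_0]$. The continuous map $W\mapsto W^*+W-\Psi(W)$ sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\Psi(W)=W^*$. □

### 5.3. *The main theorem.*

THEOREM 5.2. *Let $d\ge3$ and $0<T<T_c$. There are a finite set $\mathcal H\subset\mathbb R\cup\{+\infty\}$ and an algorithm, both depending only on $d$ and $T$, with the following properties. The algorithm converts each Turing machine $M$ into a periodic field $h_M:\mathbb Z^d\to\mathcal H$.*

(i) *If $M$ halts on the empty input, then $h_M$ is rapid for the Metropolis algorithm and for the Gibbs sampler, and it has a unique Gibbs measure.*

(ii) *Otherwise $g_n(h_M)\le Ce^{-cn}$ for both algorithms, and there are at least two Gibbs measures.*

*The constants may depend on $M$. If $e^{1/T}$ is algebraic, then $\mathcal H$ can be chosen so that $e^{a/T}$ is algebraic for every finite $a\in\mathcal H$.*

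PROOF. *Construction.* Choose $\varepsilon$ as in Section 3.2, and so small that every $[W_R]$ lies in the neighbourhood of Theorem 5.1. Fix a gadget for each rule. These finitely many gadgets do not depend on $M$.

Given $M$, compute the pattern of Proposition 3.1. At node $u$ place a gadget with weight proportional to $W_{R_u}$, centred at the horizontal position $(2N+2)u+(N+1,N+1)$. At nodes of odd parity, use the gadget of the rotated rule, turned through $180$ degrees. Facing terminals of adjacent gadgets then lie at the same heights and coincide. They lie in walls of thickness one, and they are the only connections between gadgets.

Call the resulting set of sites a *sheet*. Summing out its nonterminal spins gives exactly the auxiliary model.

Let $\ell$ be a multiple of the horizontal period, so large that a translate of the sheet lies within $1\le s_i\le\ell-2$ for all $i\ge3$. Repeat the sheet with period $\ell$ in these coordinates. Freeze all remaining sites, and subtract from the field at each unfrozen site the number of its frozen neighbours. This cancels the effect of the frozen sites and defines $h_M$. Its values lie in a finite set $\mathcal H$ which does not depend on $M$.

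Different sheets do not interact. The quantity $|S_n|(1-\lambda_2)$ is the gap of the dynamics in which every site is updated at rate 1. It is therefore the minimum of the corresponding gaps over the sheets, and it suffices to study one sheet.

*Proof of* (i). The sheet is an Ising ferromagnet. Every terminal therefore contributes a nonnegative amount to the difference in Theorem 4.2. Under the monotone coupling of the plus and minus conditions on $Q_{2r}$, all terminals around a node of $Q_0$ agree with probability at least $1-Ce^{-cr}$. These terminals determine the conditional law of the gadget. Hence every spin of that gadget satisfies

$$\langle x_s\rangle^+-\langle x_s\rangle^-\le Ce^{-cr}.$$

By monotonicity in the volume, the same difference in any finite region $V$ of the sheet is at most $Ce^{-c\operatorname{dist}(s,V^c)}$, where the complement is taken within the sheet. Any two boundary conditions can be coupled between the plus and minus conditions. Summing over $s\in U$ gives (2).

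The sheet, viewed as a system of cells on $\mathbb Z^2$, is thus weakly mixing. In particular the plus and minus states coincide, and the Gibbs measure is unique. Propositions 2.1 and 2.2 show that $h_M$ is rapid.

*Proof of* (ii). By Theorem 4.1(a), the limits of the plus and minus conditions are different Gibbs measures.

The part of a sheet in $S_n$ corresponds to a square of nodes whose side is proportional to $n$. On two of its sides the boundary terminals are outside $S_n$, and we fix them to $\tau_0$. On the other two sides the terminals are inside $S_n$, and we fix their outer neighbours to $\tau_0$. This gives balanced boundary weights.

Insert the function $f$ of Theorem 4.1(b) in the variational formula for the gap. Only the $O(n^2)$ terminals of this sheet contribute to the Dirichlet form. Hence $g_n\le Cn^2e^{-cn}$, which is the stated bound after changing the constants.

*Algebraic values.* Inequality (3) is strict, and the neighbourhood in Theorem 5.1 is open. We may therefore define the target weights (4) and (5) with a nearby rational number in place of $\kappa$, and with a rational $\varepsilon$. Sections 3 and 4 apply to these weights.

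The requirement that a gadget have normalized weight $[W_R]$ is then a system of polynomial equations in the positive unknowns $e^{\beta h_s}$. Its coefficients are algebraic if $e^\beta$ is. The system has a real solution, so by the Tarski–Seidenberg principle it has a real algebraic one. □

COROLLARY 5.1. *Let $d\ge3$. For $T<T_c$, there is a finite set of field values, including $+\infty$, for which neither rapidity nor uniqueness of the Gibbs measure can be decided from the periodic field. For $T>T_c$ both properties always hold, and uniqueness also always holds at $T_c$.*

PROOF. Combine Theorem 5.2, the undecidability of the halting problem and Proposition 2.3. □

## 6. Discussion.

### 6.1. *Calculable bounds.*

One might hope for a calculable bound which is required to be correct only when the chain is in fact rapid. This too is impossible.

COROLLARY 6.1. *Let $d\ge3$ and $T<T_c$, with $e^{1/T}$ algebraic, and let $\mathcal H$ be as in the last sentence of Theorem* 5.2. *There is no computable function $\psi$, from periodic fields with values in $\mathcal H$ to positive rationals, such that $\inf_ng_n(h)\ge\psi(h)$ for every rapid $h$.*

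PROOF. Each $g_n(h_M)$ is an algebraic number which can be computed. Run $M$, and in parallel search for an $n$ with $g_n(h_M)<\psi(h_M)$. By Theorem 5.2, the search succeeds exactly when $M$ does not halt. This would decide the halting problem. □

In particular, among the finitely many rapid fields of period $\ell$ with values in $\mathcal H$, the largest relaxation time per site exceeds any given computable function of $\ell$ for some $\ell$. The geometric bounds of Ingrassia (1994) remain valid in each finite volume. What cannot exist is an effective version which is uniform in the volume and covers all rapid cases.

### 6.2. *The smallest eigenvalue.*

Ingrassia (1994) measures convergence by $\rho(P)=\max\{\lambda_2,|\lambda_{\min}|\}$. Theorem 5.2 also holds with $\rho(P)$ in place of $\lambda_2$ in (1). Only part (i) needs an argument.

The Gibbs sampler is an average of orthogonal projections, so $\lambda_{\min}\ge0$.

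For the Metropolis algorithm write $P=|S_n|^{-1}\sum_sP_s$, and choose adjacent sites $s,t\in S_n$. Given the other spins, $\frac12(P_s+P_t)$ is an irreducible chain on four states. The energy is not constant on these states, so some proposal can be rejected and the chain is aperiodic. Only finitely many such chains occur, so their smallest eigenvalues are at least $-1+c$. Every other $P_{s'}$ has spectrum in $[-1,1]$. Therefore $1+\lambda_{\min}\ge2c/|S_n|$.

### 6.3. *Limitations.*

The proof does not cover the square lattice. The third dimension is used for the bridges, which pass through intermediate plates, and we do not know a planar substitute.

Frozen sites are essential to the argument, since they make different gadgets communicate only through their terminals. We make no claim for fields which are finite everywhere, or about rapidity exactly at $T_c$.

Finally, the set $\mathcal H$ is large and depends on $T$, and its values are tuned exactly. We do not claim that alternative (ii) survives a perturbation of these values.

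## APPENDIX

PROOF OF PROPOSITION 2.2. Let $V$ be a cube of cells in $\mathbb Z^D$, and fix a large integer $a$. Cubes of side less than $2a$ give only finitely many irreducible chains, so assume that $V$ is at least this large.

For each integer $m\in(a,2a]$, take every cube of side $m$ which meets $V$, and move it into $V$ by the shortest translation. Resample each resulting cube from its conditional distribution at rate $1/a$, counting multiplicities.

Consider two configurations which differ in one cell $z$. Cubes containing $z$ are resampled at total rate at least $a^D$, and such an update removes the disagreement.

Cubes with $z$ on their outer boundary are resampled at total rate $O(a^{D-1})$. Indeed, in the coordinate normal to the relevant face there are $O(a)$ choices of side and original position. This includes the cubes moved in that coordinate, because their side is then determined by $z$. Each other coordinate has $O(a)$ choices.

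For such an update, (2) lets us couple the two samples so that they agree beyond distance $C\log a$ from $z$, except with probability $a^{-D}$. The expected number of new disagreements is $O(\log^Da)$.

For large $a$, path coupling therefore contracts the Hamming distance at rate at least $a^D/2$. This rate is a lower bound on the spectral gap of the block dynamics. Finally, the conditional variance in a block is at most a constant times the single-site Dirichlet form in that block, and each site lies in boundedly many blocks. The single-site dynamics, with rate 1 per site, thus has a gap bounded below. □
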